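\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scN}{\mathcal{N}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\acc}{\ensuremath{\mathrm{ACC}}}
\newcommand{\accz}{\ensuremath{\mathrm{ACC}_0}}
\newcommand{\kc}{KwikCluster}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Correlation Clustering with Few Queries:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of $n$ objects that contradicts as few pairwise similarity labels as possible. When the labels must be queried, $Q$ queries suffice for an expected error of $3\OPT+\scO(n^3/Q)$. This trade-off is the main theorem of Bressan, Cesa-Bianchi, Paudice and Vitale (2019), who state it for their algorithm \acc. We prove the trade-off from scratch, with a smaller additive term than theirs, by two applications of linearity of expectation. The proof is for \acc\ with one line, a test on the pivot, deleted. Some change is unavoidable: we show that the theorem is false for \acc\ as published. For the unchanged algorithm we prove the bound with an additional logarithmic factor, which our counterexample matches.
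\end{abstract}

\section{Introduction}
An instance of correlation clustering~\cite{BBC} is a set $V$ of $n$ nodes together with a label $\sigma(u,v)\in\{-1,+1\}$ on every pair. A partition of $V$ errs on a pair if it separates two nodes labeled $+1$ or joins two nodes labeled $-1$. The least possible number of errors is denoted by $\OPT$. In the active version of the problem the labels are hidden, each query reveals one of them, and one asks how the error depends on the number $Q$ of queries.

Bressan et al.~\cite{BCPV} address this question with an algorithm, \acc, governed by a query rate function $f$. Their Theorem~1 asserts that \acc\ makes at most $n\ceil{f(n)}$ queries and that its error $\Delta$ satisfies
\begin{equation}\label{eq:claim}
\E[\Delta]\le 3\OPT+\frac{2e-1}{2(e-1)}\,\frac{n^2}{f(n)}+\frac ne\,.
\end{equation}
It also asserts that for $f(n)=n$ the algorithm becomes \kc~\cite{ACN}, with $\E[\Delta]\le3\OPT$ and $Q\le n^2$. We look for the simplest proof of these guarantees.

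\subsection{Our Contributions}
\acc\ builds clusters around random pivots, but first tests each pivot and rejects it if a random sample contains none of its neighbors. We write \accz\ for the same algorithm without the test. The table lists our results. In every row, $Q\le n\ceil{f(n)}$ holds deterministically.

\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Expected clustering error & Reference\\
\midrule
\accz & at most $3\OPT+\frac{n^2}{2f(n)}$ & Theorem~\ref{thm:main} (see also \cite{BGK,GKBT})\\[3pt]
\acc & at most $3\OPT+\scO\big(\frac{n^2}{f(n)}\ln(2f(n))\big)$ & Theorem~\ref{thm:acc}\\
\midrule
\acc, $f(n)=\sqrt n$ & $\Omega(n^{3/2}\ln n)$ while $\OPT=\scO(n^{3/2})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

Our first contribution is a two-paragraph proof that \accz\ has all the guarantees listed above, with the constant $\frac{2e-1}{2(e-1)}\approx1.29$ lowered to $\frac12$ and the term $n/e$ removed. This sharper bound is known~\cite{GKBT}; our contribution is the proof. It quotes no earlier result, not even the analysis of \kc.

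Our second contribution concerns the test. We do \emph{not} prove~\eqref{eq:claim} for \acc\ itself, because it is false: Theorem~\ref{thm:lower} refutes it, and would refute it with any other constants. We know of no earlier report of this. Theorem~\ref{thm:acc} gives a corrected bound for \acc. Neither of these two theorems is needed for Theorem~\ref{thm:main}.

\section{Related work}
\kc, due to Ailon, Charikar and Newman~\cite{ACN}, repeatedly removes a random pivot together with its neighbors. Its expected error is at most $3\OPT$, as they show by a fractional packing of bad triangles. The same charging can be done one round at a time against a fixed solution; see~\cite{CMSY} and \cite[Lemma~2.2]{CM}. The first half of our proof is this known argument, written out in full.

The algorithm \accz\ is \kc\ stopped early, and is not new. Bonchi, Garc\'ia-Soriano and Kutzkov~\cite{BGK} obtained the trade-off for a non-adaptive form of it. The closest work, and the simplest earlier proof we know, is that of Garc\'ia-Soriano, Kutzkov, Bonchi and Tsourakakis~\cite[Section~3.1]{GKBT}. They also drop the test, and obtain $3\OPT+n^3/(2Q)$ by quoting~\cite{ACN} and bounding the number of edges left at the stopping time. That bound takes four steps: a Cauchy--Schwarz estimate of the edges deleted by one pivot, a coupling with a process that samples with replacement, Jensen's inequality, and an induction on the recurrence $\alpha_{i+1}\le\alpha_i(1-\alpha_i)$ for the expected edge density.

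We replace all four steps by the single line~\eqref{eq:left}, which counts deleted nodes instead of deleted edges. This count has two precedents. The link between cluster size and average degree appears as informal motivation in~\cite[Section~4]{BGK}. Deleted nodes are counted in~\cite[Appendix~B.2]{BCPV}, where a split into high and low degrees leads to the constant in~\eqref{eq:claim}. Our observation is that, without the test, no split is needed and the count gives the bound of~\cite{GKBT} directly.

For lower bounds that apply to all algorithms, see~\cite{BCPV,GKBT} and, for purely additive error,~\cite{GHP}.

\paragraph{Preliminaries and notation.}
We assume $n\ge2$. An \emph{edge} is a pair labeled $+1$, and $\scN_v$ is the set of nodes joined to $v$ by an edge. We fix an optimal clustering and let $\Gamma^*$ be the set of pairs on which it errs, so that $|\Gamma^*|=\OPT$. A \emph{bad triangle} is a set of three nodes spanning exactly two edges. Every bad triangle contains a pair of $\Gamma^*$, because a clustering that respects both edges must join the third pair.

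\section{The \acc\ algorithm and its pivot test}
Algorithm~\ref{alg} is \acc, written as a loop. Deleting line~\ref{line:test} gives \accz, which accepts every pivot.

\begin{algorithm}[h]
\caption{\acc\ with query rate $f$~\cite{BCPV}}\label{alg}
\begin{algorithmic}[1]
\State $V_1\gets V$ and $k\gets\ceil{f(n-1)}$
\For{$r=1,\dots,k$, as long as $|V_r|\ge2$,}
\State Choose a uniformly random pivot $\pi_r\in V_r$
\State Query $\pi_r$ against a uniformly random set of $\ceil{f(|V_r|-1)}$ other nodes of $V_r$, and \emph{reject} $\pi_r$ if no edge is found \label{line:test}
\If{$\pi_r$ was rejected} $C_r\gets\{\pi_r\}$
\Else\ query $\pi_r$ against the rest of $V_r$ and set $C_r\gets\{\pi_r\}\cup(\scN_{\pi_r}\cap V_r)$
\EndIf
\State Output $C_r$ and set $V_{r+1}\gets V_r\setminus C_r$
\EndFor
\State Output each remaining node as a singleton
\end{algorithmic}
\end{algorithm}

Let $E_r$ be the set of edges inside $V_r$, and let $d_r(v)=|\scN_v\cap V_r|$ for every $v\in V$. If the loop ends early then no pair is left, and the missing rounds contribute zero to all the counts below. The admissible rates are those of~\cite{BCPV}.

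\begin{definition}
A \emph{query rate function} is a nondecreasing $f:\mathbb N\to\mathbb R$ such that $f(1)=1$ and $f(x)/x$ is nonincreasing.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ be a query rate function and $k=\ceil{f(n-1)}$. On every instance with $n$ nodes, \accz\ makes at most $n\ceil{f(n)}$ queries and its error satisfies
\[
\E[\Delta]\le3\OPT+\frac1{k+1}\binom n2\le3\OPT+\frac{n^2}{2f(n)}\,.
\]
If $f$ is the identity, then \accz\ is \kc, $\E[\Delta]\le3\OPT$, and $Q\le n^2$.
\end{theorem}

\begin{proof}
Let $M_r$ be the set of errors made in round $r$: the non-edges inside $C_r$ and the edges between $C_r$ and $V_{r+1}$. These are exactly the pairs in $V_r$ that form a bad triangle with $\pi_r$. The sets $M_r$ are disjoint, and $\Delta=\sum_{r\le k}|M_r|+|E_{k+1}|$.

\emph{Errors made in the rounds.} Condition on $V_r$. A bad triangle in $V_r$ contributes a pair to $M_r$ when one of its nodes is the pivot, which has probability $3/|V_r|$. It contributes a pair to $M_r\cap\Gamma^*$ with probability at least $1/|V_r|$, since one of its nodes is opposite a pair of $\Gamma^*$. Summing over triangles and rounds,
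\begin{equation}\label{eq:tri}
\E\sum_{r\le k}|M_r|\;\le\;3\,\E\sum_{r\le k}|M_r\cap\Gamma^*|\;\le\;3\OPT .
\end{equation}

\emph{Edges left at the end.} For the analysis, run one more round. The clusters are disjoint and have sizes $1+d_r(\pi_r)$. Given $V_r$, the mean of $d_r(\pi_r)$ is the average degree $2|E_r|/|V_r|\ge2|E_r|/n$. Since $E_r\supseteq E_{k+1}$,
\begin{equation}\label{eq:left}
n-1\;\ge\;\E\sum_{r\le k+1}d_r(\pi_r)\;\ge\;\frac2n\sum_{r\le k+1}\E|E_r|\;\ge\;\frac{2(k+1)}n\,\E|E_{k+1}| .
\end{equation}

Together, \eqref{eq:tri} and \eqref{eq:left} give the first bound. The second follows from $\frac{n-1}k\le\frac{n-1}{f(n-1)}\le\frac n{f(n)}$. There are at most $k\le\ceil{f(n)}$ rounds, each with fewer than $n$ queries. If $f$ is the identity, then $k=n-1$ and at most one node survives the loop. The output is then that of \kc, and $E_{k+1}=\emptyset$.
\end{proof}

The first bound was proved for an arbitrary number $k\ge0$ of rounds. Given a budget $Q>0$, the choice $k=\lfloor Q/(n-1)\rfloor$ therefore yields expected error at most $3\OPT+n^3/(2Q)$.

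\subsection{Keeping the test}
Inequality~\eqref{eq:tri} relies on the three nodes of a bad triangle being equally likely to form a cluster. The test breaks this symmetry, as it favors nodes of high degree. The price is at most a logarithmic factor.

\begin{theorem}\label{thm:acc}
Let $f$ be a query rate function and $k=\ceil{f(n-1)}$. On every instance with $n$ nodes, \acc\ makes at most $n\ceil{f(n)}$ queries and its error satisfies
\[
\E[\Delta]\le3\OPT+(6+4\ln k)\frac{n^2}{f(n)}+\frac ne\,.
\]
If $\OPT=0$, the factor $6+4\ln k$ can be replaced by $\frac12+\frac1e$.
\end{theorem}

The proof is in Appendix~\ref{app}. It repeats the two counts above and pays for the asymmetry with the decrease of the degrees. In particular, \eqref{eq:claim} does hold for \acc\ when $\OPT=0$. The claim of~\cite{BCPV} for $f(n)=n$ also stands, since the test then rejects only isolated pivots and \acc\ has the same output as \accz.

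\section{A lower bound for \acc}
We now show that the logarithm cannot be removed. Our instance has a few nodes of very high degree, and pivoting on any of them is expensive. \kc\ quickly absorbs these nodes into the clusters of low-degree pivots. \acc\ rejects most low-degree pivots, and so leaves the expensive nodes available for too long.

\begin{theorem}\label{thm:lower}
Let $f(x)=\sqrt x$. For every integer $L\ge3$ and $N=2^L$, there is an instance on $n=N^2-1$ nodes with $\OPT\le N^3/2$ on which \acc\ has $\E[\Delta]\ge LN^3/128$.
\end{theorem}

On this instance the right-hand side of~\eqref{eq:claim} is less than $3N^3$, so~\eqref{eq:claim} fails for all $L\ge384$. We have not optimized the constants.

\begin{proof}
Let $A$ be the set of nonzero vectors of $\mathbb F_2^L$, let $B$ consist of $N$ further copies of each nonzero vector, and let $V=A\cup B$. Join $x\in A$ to $y\in B$ when $\langle x,y\rangle=1$, and add no other edges. Each node of $A$ has degree $N^2/2$, so the partition into singletons shows that $\OPT\le N^3/2$. Here $k=N$, and each test samples at most $N$ nodes.

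Call a round a \emph{hit} if its pivot lies in $A$. We observe the run up to and including the first hit, or for all $N$ rounds if there is none. Each round before the first hit removes exactly one node of $B$, so the loop does not end early during this time.

At the start of each observed round, $W_r=(A\cap V_r)\cup\{0\}$ is a linear subspace. Indeed, a rejected pivot $y\in B$ leaves $W_r$ unchanged. An accepted one has a neighbor in $W_r$, so it replaces $W_r$ by $W_r\cap y^\perp$ and lowers the dimension by one. Let $H$ be the number of observed rounds with an accepted pivot in $B$, and put
\[
a_r=|A\cap V_r|,\qquad X=\sum_{r\text{ observed}}\frac{a_r}{|V_r|},\qquad \rho=\Pr(\text{a hit occurs}).
\]

Given the past, an observed round is a hit with probability $a_r/|V_r|$. Hence $\E[X]=\rho$. A pivot in $B$ is accepted only if its sample meets $A$. By a union bound, an observed round therefore contributes to $H$ with probability at most
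\[
\frac{|V_r|-a_r}{|V_r|}\cdot\frac{Na_r}{|V_r|-1}\le\frac{Na_r}{|V_r|}\,.
\]
Hence $\E[H]\le N\rho$. If there is no hit, all $N$ rounds have $a_r\ge2^{L-H}-1\ge L-H$ and $|V_r|\le N^2$, so that $NX\ge L-H$. Thus every run satisfies
\[
L\le H+NX+L\cdot\mathbb I\{\text{a hit occurs}\}.
\]
Taking expectations gives $L\le(2N+L)\rho\le3N\rho$.

At the first hit, the pivot still has $d\ge N^2/2-N\ge3N^2/8$ neighbors. It is accepted with probability at least $d/(|V_r|-1)\ge3/8$. Its neighbors are pairwise non-adjacent, so its cluster then contains $\binom d2\ge N^4/16$ non-edges. Therefore
\[
\E[\Delta]\ge\frac L{3N}\cdot\frac38\cdot\frac{N^4}{16}=\frac{LN^3}{128}\,.\qedhere
\]
\end{proof}

The step that fails in~\cite[Appendix~B.2]{BCPV} is, in its notation, the identity $\Pr(F_T(e)\mid A_T)=\frac13$. There $A_T$ is the event that a pivot falls in the bad triangle $T$ while all of $T$ is present, and $F_T(e)$ is the event that $T$ is the \emph{first} bad triangle on the pair $e$ to receive a pivot opposite $e$. A rejected pivot leaves $e$ in place. So when $A_T$ occurs another triangle may already have been first, and the probability can be smaller than $\frac13$.

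\appendix
\section*{APPENDIX}
\section{Supplementary Material for Section 3}\label{app}
\subsection{Proof of Theorem~\ref{thm:acc}}
The query bound follows as in Theorem~\ref{thm:main}. Put $D=n/f(n)$. The properties of $f$ give $(n-1)/k\le D$ and $kD\le n+D\le2n$.

Condition on $V_r$, and write $m=|V_r|\ge2$ and $d_v=d_r(v)$. Let $q_v$ be the probability that $v$ is rejected if it is chosen as pivot, and let $h_v=1-q_v$. Within the round, $h_v$ is a nondecreasing function of $d_v$, and
\begin{equation}\label{eq:q}
q_v\le\Big(1-\frac{d_v}{m-1}\Big)^{\ceil{f(m-1)}}\le e^{-d_v/D}.
\end{equation}
Define $M_r$ as before if $\pi_r$ is accepted, and let $M_r=\emptyset$ otherwise. Let $R$ be the sum of $d_r(\pi_r)$ over the rounds with a rejected pivot. The sets $M_r$ are again disjoint, and
\[
\Delta=\sum_{r\le k}|M_r|+R+|E_{k+1}| .
\]

\paragraph{Bounding $R+|E_{k+1}|$.}
By~\eqref{eq:q}, $\E[R]\le k\max_{x\ge0}xe^{-x/D}=kD/e$. Since the clusters are disjoint, $\sum_{r\le k}d_r(\pi_r)\le n-1+R$. Arguing as in~\eqref{eq:left} over $k$ rounds gives $\frac{2k}n\E|E_{k+1}|\le n-1+kD/e$, and so $\E|E_{k+1}|\le\frac12(1+\frac1e)nD$. Since $kD\le n+D\le n+nD/2$, we obtain
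\begin{equation}\label{eq:rest}
\E\big[R+|E_{k+1}|\big]\le\Big(\frac12+\frac1e\Big)nD+\frac ne\,.
\end{equation}
If $\OPT=0$ there are no bad triangles, every $M_r$ is empty, and the proof is complete.

\paragraph{Bounding $\sum_r|M_r|$.}
Let $T$ range over the bad triangles in $V_r$. The count behind~\eqref{eq:tri} now gives
\begin{equation}\label{eq:def}
\E\big[\,|M_r|-3|M_r\cap\Gamma^*|\;\big|\;V_r\big]
\le\frac1m\sum_T\Big(\sum_{v\in T}h_v-3\min_{v\in T}h_v\Big)
\le\frac2m\sum_T\sum_{v\in T}q_v ,
\end{equation}
because the term in parentheses is at most $2\max_{v\in T}q_v$. Each $T$ is a path with one middle node and two ends. Write $\frac1m\sum_T\sum_{v\in T}q_v=Y_r+Z_r$, where $Y_r$ collects the middle nodes and $Z_r$ the ends.

A node $u$ is the middle of at most $d_u^2/2$ paths. So $Y_r\le\frac12\max_{x\ge0}x^2e^{-x/D}=2D^2/e^2$, and $\sum_{r\le k}Y_r\le4nD/e^2$.

For the ends, let $g_v=h_v+1/k$ and $\psi(x)=(e^{x/D}-1+1/k)^{-1}$. The function $\psi$ is decreasing on $[0,\infty)$, and
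\[
I:=\int_0^\infty\psi(x)\,dx=D\,\frac{k\ln k}{k-1}\le D(1+\ln k),
\]
where the fraction is read as $1$ if $k=1$. By~\eqref{eq:q}, $q_v/\psi(d_v)\le1-q_v+1/k=g_v$. Moreover, $(g_v-g_w)(\psi(d_v)-\psi(d_w))\le0$ by monotonicity. Hence the two ends $v,w$ of a path satisfy
\[
q_v+q_w\le g_v\psi(d_v)+g_w\psi(d_w)\le g_v\psi(d_w)+g_w\psi(d_v).
\]
A node $u\in V_r$ joins $C_r$ whenever one of its neighbors is an accepted pivot, so
\[
\frac1m\sum_{v\in\scN_u\cap V_r}g_v\le\Pr(u\in C_r\mid V_r)+\frac1k\,.
\]
Summing over the paths $w,u,v$, each taken in both directions, we get
\begin{align*}
Z_r&\le\sum_{w\in V_r}\psi(d_w)\sum_{u\in\scN_w\cap V_r}\Big(\Pr(u\in C_r\mid V_r)+\frac1k\Big)\\
&=\sum_{w\in V_r}\E\Big[\psi(d_r(w))\big(d_r(w)-d_{r+1}(w)\big)+\frac{\psi(d_r(w))\,d_r(w)}k\;\Big|\;V_r\Big].
\end{align*}
Fix $w$. The first term in brackets is at most $\int_{d_{r+1}(w)}^{d_r(w)}\psi(x)\,dx$, and the second is at most $I/k$. Each therefore sums to at most $I$ over the $k$ rounds, which gives $\E\sum_{r\le k}Z_r\le2nI$. Summing~\eqref{eq:def} over the rounds now yields
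\[
\E\sum_{r\le k}|M_r|\le3\OPT+\Big(\frac8{e^2}+4+4\ln k\Big)nD .
\]
Adding~\eqref{eq:rest} proves the theorem, since $\frac8{e^2}+4+\frac12+\frac1e<6$. \qed

\end{document}
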